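# One argument for weak and strong nudging: a short proof of real-time dendritic error propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

A stiff spring transmits a force while storing almost no energy. We turn this observation into a short proof of the real-time dendritic error propagation theorem of Senn *et al.* (2023). The theorem says that a local plasticity rule descends the network Lagrangian at every instant. The rule descends the mismatch energy in the limit of strong nudging, and the output cost in the limit of weak nudging. We keep the assumptions of the original proof: a smooth transfer function, an invertible Hessian, slow plasticity, initialization in the infinite past and, for weak nudging, vanishing errors in the unnudged network. The Lagrangian is a sum of two squared errors, and each limit forces one of them to zero. A single use of the product rule removes the corresponding term from the gradient and gives both limits. Connectivity is arbitrary, inputs may contain delta-functions, and targets may jump.

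## Introduction

Courant (1943) observed that a rigid constraint in a variational problem can be replaced by a very stiff elastic restraint. A spring of stiffness $k$ under a fixed load stretches by an amount of order $1/k$. Its energy is then also of order $1/k$, so it enforces the constraint while dropping out of the energy balance. The same idea underlies quadratic penalty methods and their sensitivity analysis (Fiacco & McCormick, 1968; Fiacco, 1976).

The neuronal least-action principle of Senn *et al.* (2023) contains two such springs. One ties each somatic voltage to its dendritic prediction. The other ties the output voltages to their targets, with a relative stiffness $\beta$ called the nudging strength. The main result of that paper, the theorem on real-time dendritic error propagation (rt-DeEP), identifies the function that plasticity descends for finite $\beta$, for $\beta\to\infty$ and for $\beta\to0$.

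Earlier proofs treat the two limits by different methods. For weak nudging, Senn *et al.* follow Equilibrium Propagation (Scellier & Bengio, 2017) and exchange mixed derivatives in the weights and in $\beta$. This route is also taken for predictive coding (Millidge *et al.,* 2023; Kerjan *et al.,* 2026). The alternative is to compute the cost gradient by backpropagation or its recurrent form (Almeida, 1987; Pineda, 1987) and compare it with the network errors (Whittington & Bogacz, 2017; Forasassi *et al.,* 2026). Zucchet & Sacramento (2022) review both approaches. For strong nudging, Senn *et al.* use Brouwer's theorem and a perturbation of the clamped state. Meulemans *et al.* (2022), who discuss the two limits as opposite ends of one family, use constrained optimization.

Here we prove both limits by the same one-line calculation. Dividing the Lagrangian by $\beta$ exchanges the roles of the two springs, so that weak nudging is the limit in which the dendritic spring becomes stiff. Reading the mismatch energy as a penalty is not new (Carreira-Perpiñán & Wang, 2014). Our contribution is the resulting proof, which needs no exchange of derivatives, adjoint solution or Lagrange multiplier.

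We first recall the model and make its assumptions explicit. We then state the theorem, explain the argument and compare it with earlier ones. The complete proof is in the Methods and takes no lemma from the works above.

## Results

### Two errors and the Lagrangian

Consider a finite network with voltages $\boldsymbol u=(\boldsymbol u_h,\boldsymbol u_o)$, split into hidden and output neurons, and weights $\boldsymbol W=(\boldsymbol W_{\rm in},\boldsymbol W_{\rm net})$. Absent connections are held at zero, and gradients refer to the remaining weights. The low-pass filtered rates are $\bar{\boldsymbol r}=(\bar{\boldsymbol r}_{\rm in},\rho(\boldsymbol u))$, where $\rho$ acts component-wise and is twice continuously differentiable. The mismatch error and the target error are

$$\bar{\boldsymbol e}=\boldsymbol u-\boldsymbol W\bar{\boldsymbol r},\qquad \bar{\boldsymbol e}^*=(\boldsymbol 0,\;\boldsymbol u_o^*-\boldsymbol u_o).$$

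They define the mismatch energy, the cost and the Lagrangian,

$$E^{\rm M}=\tfrac12\|\bar{\boldsymbol e}\|^2,\qquad C=\tfrac12\|\bar{\boldsymbol e}^*\|^2,\qquad L=E^{\rm M}+\beta C. \tag{1}$$

The voltages and the apical errors $\bar{\boldsymbol a}$ obey

$$\tau\dot{\boldsymbol u}=-\boldsymbol u+\boldsymbol W\boldsymbol r+\boldsymbol a, \tag{2a}$$

$$\bar{\boldsymbol a}=\rho'(\boldsymbol u)\cdot\boldsymbol W_{\rm net}^{\rm T}\bar{\boldsymbol a}+\beta\bar{\boldsymbol e}^*. \tag{2b}$$

Here $\tau>0$, the product '$\cdot$' is component-wise, and the prospective quantities are $\boldsymbol r=\bar{\boldsymbol r}+\tau\dot{\bar{\boldsymbol r}}$ and $\boldsymbol a=\bar{\boldsymbol a}+\tau\dot{\bar{\boldsymbol a}}$. This is Eq. 7 of Senn *et al.*, who write $\bar{\boldsymbol e}$ for $\bar{\boldsymbol a}$ as well. We will show that the two agree. The plasticity rule is $\dot{\boldsymbol W}\propto\bar{\boldsymbol e}\,\bar{\boldsymbol r}^{\rm T}$. As in the original, plasticity is slow, meaning that $\boldsymbol W$ is treated as constant in Eq. 2.

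A *trajectory* is a solution of Eq. 2 for which $\boldsymbol u$, $\bar{\boldsymbol a}$, $\bar{\boldsymbol r}_{\rm in}$ and $\boldsymbol u_o^*$ are right-continuous and bounded on every half-line $(-\infty,T]$. Time derivatives are taken in the sense of distributions, which allows steps in $\boldsymbol u_o^*$ and delta-functions in $\boldsymbol r_{\rm in}$. Starting at $-\infty$ is how the original proof interprets 'long enough after initialization'. Finite starting times are treated in SI, Sect. B.

### Equilibria and their dependence on weights and nudging

Fix a time $t$, and with it $\bar{\boldsymbol r}_{\rm in}$ and $\boldsymbol u_o^*$. For finite $\beta$, an *equilibrium* is a voltage with $\partial L/\partial\boldsymbol u=0$. For $\beta>0$ we may divide the output components of this equation by $\beta$ and obtain

$$\frac{\partial E^{\rm M}}{\partial\boldsymbol u_h}=0,\qquad \frac1\beta\,\frac{\partial E^{\rm M}}{\partial\boldsymbol u_o}+\boldsymbol u_o-\boldsymbol u_o^*=0. \tag{3}$$

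Setting $1/\beta=0$ defines the *clamped* equilibria, for which $\bar{\boldsymbol e}^*=0$.

An equilibrium is *regular* if the Hessian in the unclamped voltages is invertible. This Hessian is $\boldsymbol H=\partial^2L/\partial\boldsymbol u^2$ for finite $\beta$, and its hidden block $\boldsymbol H_{hh}=\partial^2E^{\rm M}/\partial\boldsymbol u_h^2$ for $\beta=\infty$.

Each regular equilibrium lies on a locally unique *branch* of equilibria. The branch is continuously differentiable in $(\boldsymbol W,\beta)$, or in $(\boldsymbol W,1/\beta)$ in the clamped case (Methods). Total derivatives $\mathrm d/\mathrm d\boldsymbol W$ and limits in $\beta$ are taken along this branch.

The original proof relies on the same regularity. It requires an invertible Hessian to express $\boldsymbol u$ as a function of the parameters, and an invertible Jacobian at the clamped fixed point to obtain smooth dependence on $1/\beta$. It also takes $\bar{\boldsymbol e}=0$ at $\beta=0$. Neither regularity nor this last condition can simply be omitted (SI, Sect. A).

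### Local plasticity is gradient descent in real time

**Theorem 1 (rt-DeEP; Senn *et al.,* 2023)** *Consider a network with arbitrary connectivity and twice continuously differentiable $\rho$. At every time $t$, every trajectory is at an equilibrium and satisfies $\bar{\boldsymbol a}=\bar{\boldsymbol e}$. Along the branch through any regular equilibrium at time $t$, the following hold.*

*(i) If the equilibrium has finite $\beta\ge0$, then $\bar{\boldsymbol e}\,\bar{\boldsymbol r}^{\rm T}=-\frac{\mathrm dL}{\mathrm d\boldsymbol W}$. If it is clamped, then $\lim_{\beta\to\infty}\bar{\boldsymbol e}\,\bar{\boldsymbol r}^{\rm T}=-\frac{\mathrm dE^{\rm M}}{\mathrm d\boldsymbol W}$.*

*(ii) If the equilibrium has $\beta=0$ and $\bar{\boldsymbol e}=0$, then $\lim_{\beta\to0}\frac1\beta\,\bar{\boldsymbol e}\,\bar{\boldsymbol r}^{\rm T}=-\frac{\mathrm dC}{\mathrm d\boldsymbol W}$.*

*Inputs with delta-functions and targets with steps are included. In both limits, the right-hand side may be read as the gradient at the limiting equilibrium or as the limit of the gradients.*

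### The stiff spring drops out of the gradient

At an equilibrium, the chain rule splits the weight update into one contribution from each spring. Writing the same identity twice displays the symmetry:

$$-\bar{\boldsymbol e}\,\bar{\boldsymbol r}^{\rm T}=\frac{\mathrm dE^{\rm M}}{\mathrm d\boldsymbol W}+\beta\,\frac{\mathrm d}{\mathrm d\boldsymbol W}\tfrac12\|\bar{\boldsymbol e}^*\|^2, \tag{4a}$$

$$-\frac1\beta\,\bar{\boldsymbol e}\,\bar{\boldsymbol r}^{\rm T}=\frac{\mathrm dC}{\mathrm d\boldsymbol W}+\frac1\beta\,\frac{\mathrm d}{\mathrm d\boldsymbol W}\tfrac12\|\bar{\boldsymbol e}\|^2. \tag{4b}$$

Let $s=1/\beta$ in the first line and $s=\beta$ in the second. In each line, the last term is the gradient of a squared error divided by $s$, and that error vanishes at $s=0$ for all nearby weights. Its square vanishes to second order, so the term disappears as $s\to0$. What remains is the statement of the theorem.

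## Discussion

We derived both limits of the rt-DeEP theorem from the fact that its Lagrangian is a sum of two squares. The proof draws on three earlier ideas. The equality of total and partial derivatives at an equilibrium is the classical envelope identity, used for learning by Scellier & Bengio (2017). The reduction of the dynamics to a decaying exponential, and its distributional reading, are due to Senn *et al.* (2023). Following a penalized solution differentiably to infinite stiffness goes back to Fiacco & McCormick (1968) and Fiacco (1976).

With regard to simplicity, the envelope identity and the differentiable branch are shared with the original proof. The saving lies in everything that follows them.

| Limit | Earlier arguments | This proof |
|---|---|---|
| $\beta\to0$ | A second envelope identity in $\beta$, an exchange of mixed derivatives and a difference quotient; or solving the sensitivity and adjoint equations and comparing the results | Eq. 6 with $(\bar{\boldsymbol e},\beta)$ |
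| $\beta\to\infty$ | A fixed-point construction with estimates of the target error; or a constrained problem with multipliers, linked to the nudged problem by a separate limit argument | Eq. 6 with $(\bar{\boldsymbol e}^*,1/\beta)$ |

The response $\mathrm d\boldsymbol u/\mathrm d\boldsymbol W$ is never computed, and jumps need no separate analysis by mollifiers. For strong nudging, the original estimate shows that the value $\beta C$ tends to zero. Equation 6 shows this for its gradient, which is the quantity that enters the weight update. We know of no earlier proof that obtains both limits in this way.

With regard to scope, the argument uses the squared form of the two energies in Eq. 1. It covers the whole rt-DeEP theorem, but does not replace the Equilibrium Propagation theorem for general energies. Smoothness of $\rho$ is used only near the voltages at time $t$, and continuity suffices elsewhere. Threshold-linear and hard-sigmoid neurons are therefore covered whenever no voltage of the equilibrium lies on a kink.

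## Methods

Besides elementary calculus we use two textbook facts. First, a distribution on an interval with zero derivative is constant. Second, we use the implicit function theorem: if $\boldsymbol G(\boldsymbol u,\boldsymbol p)$ is continuously differentiable and $\partial\boldsymbol G/\partial\boldsymbol u$ is invertible at a zero of $\boldsymbol G$, then the nearby zeros form the graph of a continuously differentiable function $\boldsymbol u(\boldsymbol p)$.

### From trajectories to equilibria

Put $\boldsymbol z=\boldsymbol u-\boldsymbol W\bar{\boldsymbol r}-\bar{\boldsymbol a}$. Equation 2a says that $\boldsymbol z+\tau\dot{\boldsymbol z}=0$. Hence $\exp(t/\tau)\,\boldsymbol z(t)$ is constant almost everywhere, and by right-continuity everywhere. Since $\boldsymbol z$ is bounded as $t\to-\infty$, the constant is zero. Thus $\bar{\boldsymbol a}=\bar{\boldsymbol e}$ at all times, including those of a jump. Differentiating Eq. 1 and using Eq. 2b now gives

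$$\frac{\partial L}{\partial\boldsymbol u}=\bar{\boldsymbol e}-\rho'(\boldsymbol u)\cdot\boldsymbol W_{\rm net}^{\rm T}\bar{\boldsymbol e}-\beta\bar{\boldsymbol e}^*=0. \tag{5}$$

### The branch through a regular equilibrium

For finite $\beta$, apply the implicit function theorem to Eq. 5, whose Jacobian is $\boldsymbol H$, with parameters $(\boldsymbol W,\beta)$. For a clamped equilibrium, apply it to Eq. 3 with parameters $(\boldsymbol W,1/\beta)$. At $1/\beta=0$ the Jacobian of Eq. 3 is block triangular with diagonal blocks $\boldsymbol H_{hh}$ and $\boldsymbol 1$, so it is invertible. Both equations make sense for negative values of their last parameter, so the endpoints need no special care. By local uniqueness, any trajectory with nearby parameters and nearby voltage at time $t$ lies on the branch at that time.

In case (ii), the condition $\bar{\boldsymbol e}=0$ at $\beta=0$ persists for all nearby weights. To see this, let $\boldsymbol J=\partial\bar{\boldsymbol e}/\partial\boldsymbol u$. At the given equilibrium $\boldsymbol H=\boldsymbol J^{\rm T}\boldsymbol J$, so $\boldsymbol J$ is invertible there and nearby. For $\beta=0$, Eq. 5 reads $\boldsymbol J^{\rm T}\bar{\boldsymbol e}=0$, which forces $\bar{\boldsymbol e}=0$.

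### Proving Theorem 1 (rt-DeEP)

For finite $\beta$ we have $\partial L/\partial\boldsymbol u=0$ on the branch, so the chain rule gives

$$\frac{\mathrm dL}{\mathrm d\boldsymbol W}=\frac{\partial L}{\partial\boldsymbol W}=-\bar{\boldsymbol e}\,\bar{\boldsymbol r}^{\rm T}.$$

This is the first claim of (i). Inserting $L=E^{\rm M}+\beta C$ gives Eqs 4a and 4b.

Now let $\boldsymbol x(\boldsymbol W,s)$ be continuously differentiable, with $\boldsymbol x(\boldsymbol W,0)=0$ for all $\boldsymbol W$ in an open set. For each weight $w$,

$$\frac1s\,\frac{\mathrm d}{\mathrm dw}\,\tfrac12\|\boldsymbol x\|^2=\Big(\frac{\boldsymbol x}{s}\Big)^{\rm T}\,\frac{\mathrm d\boldsymbol x}{\mathrm dw}\;\longrightarrow\;0\qquad(s\to0), \tag{6}$$

because the first factor tends to the finite vector $\frac{\mathrm d\boldsymbol x}{\mathrm ds}(\boldsymbol W,0)$ and the second tends to $\frac{\mathrm d\boldsymbol x}{\mathrm dw}(\boldsymbol W,0)=0$.

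(i) Take $(\boldsymbol x,s)=(\bar{\boldsymbol e}^*,1/\beta)$ along the branch. The last term of Eq. 4a tends to zero.

(ii) Take $(\boldsymbol x,s)=(\bar{\boldsymbol e},\beta)$ along the branch. The last term of Eq. 4b tends to zero.

In each case the remaining gradient is continuous at $s=0$, since the branch is continuously differentiable. This proves both limits in both readings. ∎

## References

1. Almeida, L. B. A learning rule for asynchronous perceptrons with feedback in a combinatorial environment. *IEEE First International Conference on Neural Networks* **2,** 609–618 (1987).
2. Carreira-Perpiñán, M. Á. & Wang, W. Distributed optimization of deeply nested systems. *AISTATS* (2014). arXiv:1212.5921.
3. Courant, R. Variational methods for the solution of problems of equilibrium and vibrations. *Bulletin of the American Mathematical Society* **49,** 1–23 (1943).
4. Fiacco, A. V. Sensitivity analysis for nonlinear programming using penalty methods. *Mathematical Programming* **10,** 287–311 (1976).
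5. Fiacco, A. V. & McCormick, G. P. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques* (Wiley, 1968).
6. Forasassi, M., Qi, C. & Salvatori, T. Scaling predictive coding to large language models. arXiv:2612.49276 (2026).
7. Kerjan, T., Høier, R. & Scellier, B. Training a predictive coding network on ImageNet using Equilibrium Propagation. arXiv:2606.03584 (2026).
8. Meulemans, A., Zucchet, N., Kobayashi, S., von Oswald, J. & Sacramento, J. The least-control principle for local learning at equilibrium. *Advances in Neural Information Processing Systems* **35** (2022).
9. Millidge, B., Song, Y., Salvatori, T., Lukasiewicz, T. & Bogacz, R. Backpropagation at the infinitesimal inference limit of energy-based models. *ICLR* (2023). arXiv:2206.02629.
10. Pineda, F. J. Generalization of back-propagation to recurrent neural networks. *Physical Review Letters* **59,** 2229–2232 (1987).
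11. Scellier, B. & Bengio, Y. Equilibrium propagation: Bridging the gap between energy-based models and backpropagation. *Frontiers in Computational Neuroscience* **11,** 24 (2017).
12. Senn, W., Dold, D., Kungl, A. F., Ellenberger, B., Jordan, J., Bengio, Y., Sacramento, J. & Petrovici, M. A. A neuronal least-action principle for real-time learning in cortical circuits. *eLife* **12,** RP89674 (2023). Equation numbers and comparisons refer to the preprint version.
13. Whittington, J. C. R. & Bogacz, R. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. *Neural Computation* **29,** 1229–1262 (2017).
14. Zucchet, N. & Sacramento, J. Beyond backpropagation: bilevel optimization through implicit differentiation and equilibrium propagation. *Neural Computation* **34** (2022). arXiv:2205.03076.

## Supplementary information

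The proof above does not depend on these remarks.

### A The assumptions of the theorem

**Equilibria exist for bounded rates.** Senn *et al.* construct a clamped equilibrium for bounded $\rho$ by Brouwer's theorem. Minimization is enough. If $\rho$ is bounded, then $\|\bar{\boldsymbol e}\|\ge\|\boldsymbol u\|-\text{const}$. Hence $L$ attains a minimum for every finite $\beta\ge0$, and $E^{\rm M}$ attains a minimum on the set $\boldsymbol u_o=\boldsymbol u_o^*$. These minimizers are equilibria.

**Feedforward networks satisfy the assumptions of (ii).** Here $\boldsymbol J$ is triangular with unit diagonal. The only equilibrium at $\beta=0$ is therefore the forward pass, which has $\bar{\boldsymbol e}=0$ and invertible $\boldsymbol H=\boldsymbol J^{\rm T}\boldsymbol J$.

**Regularity cannot simply be omitted.** Take one output neuron with $\rho(u)=u$, $\bar r_{\rm in}=1$ and $\beta=0$. At $(W_{\rm in},W_{\rm net})=(0,1)$, every voltage is an equilibrium with $\bar e=0$ and $H=0$. For $W_{\rm net}\ne1$ the only equilibrium is $u=W_{\rm in}/(1-W_{\rm net})$. The cost is thus unbounded in every neighbourhood of $(0,1)$ and has no gradient there.

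**Vanishing errors are needed in (ii).** Take one output neuron without input, with $W_{\rm net}=1$ and $\rho(u)=\exp(u)$ near $u=0$. For $\beta=0$, the voltage $u=0$ is an equilibrium with $H=1$ but $\bar e=-1$. Along its branch $\bar e\,\bar r\to-1$ as $\beta\to0$, so $\bar e\,\bar r/\beta$ diverges.

### B Initialization at a finite time

Suppose the trajectories being compared start at $t_0$ with a common residual $\boldsymbol z(t_0)$. The first step of the Methods then gives

$$\bar{\boldsymbol a}=\boldsymbol u-\boldsymbol W\bar{\boldsymbol r}-\boldsymbol z(t),\qquad \boldsymbol z(t)=\boldsymbol z(t_0)\exp\!\big(-(t-t_0)/\tau\big).$$

The residual acts as an external current that does not depend on $\boldsymbol u$, $\boldsymbol W$ or $\beta$. If this expression for $\bar{\boldsymbol a}$ replaces $\bar{\boldsymbol e}$ in $E^{\rm M}$ and in the plasticity rule, the proof applies unchanged at every $t\ge t_0$.

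Including $\boldsymbol z$ among the parameters of the implicit function theorem shows that the three gradients are continuous in $\boldsymbol z$ near a regular equilibrium. On that branch they therefore converge to the gradients of Theorem 1 as $t_0\to-\infty$ with $\boldsymbol z(t_0)$ bounded.
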